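# On the Sparsity of Optimal Experiment Selection from Smoothed Design Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tractable methods for selecting $k$ out of $n$ experiments in a $p$-dimensional regression model start from a convex relaxation, whose solution can have order $p^2$ fractional weights. Wang, Yu and Singh conjectured that the typical number is $O(p)$. We show that this fails for some pools, but holds for every pool once the precisions of its experiments are independently perturbed. For perturbations of relative size $\sigma$, the expected number is $O(p/\sigma)$, whatever the pool size, budget or conditioning. We also bound the number of perturbed points on the boundary of every centered ellipsoid, which covers all monotone optimality criteria at once. As a result, any fractional design can be rounded without loss of information using $O(p^{2/3}(k/\sigma)^{1/3})$ extra experiments, against $\sqrt{pk}$ in the worst case. These three bounds have matching lower bounds. Finally, for $k\ge4p$ an exactly D-optimal subset of a perturbed pool can be found in time $e^{O(p/\sigma)}\mathrm{poly}(n)$.

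## 1. Introduction

When responses are expensive, only a few of the available design points can be measured. Consider a pool $x_1,\dots,x_n\in\mathbb R^p$ and the linear model $y_i=x_i^\top\beta_0+\varepsilon_i$ with standard Gaussian noise. Least squares on a subset $S$ has mean square error $\mathrm{tr}(M_S^{-1})$, where $M_S=\sum_{i\in S}x_ix_i^\top$. Minimizing this error over subsets of size $k$ is the A-optimal selection problem. Its convex relaxation is

$$
\pi^*\in\operatorname{argmin}\Big\{\mathrm{tr}\big[M(\pi)^{-1}\big]:\ \pi\in[0,1]^n,\ \|\pi\|_1\le k\Big\},\qquad M(\pi)=\sum_{i=1}^n\pi_ix_ix_i^\top .\tag{1}
$$

The fractional coordinates of $\pi^*$ are the decisions that the relaxation leaves open. Wang, Yu and Singh (2017) proved that $\|\pi^*\|_0\le k+p(p+1)/2$ for pools in general position. The quadratic term is the dimension of the space of information matrices, as in the classical Carathéodory bound. Their simulations showed linear growth instead, and they conjectured that $\|\pi^*\|_0\le k+O(p)$ in general.

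General position cannot explain this observation: we construct pools that satisfy their assumption and have $\Omega(p^2)$ fractional weights. We show that randomness in the *lengths* of the design points is enough, even if an adversary chooses their directions. Such randomness arises in several ways.

**Example 1 (Unequal precisions).** If experiments have known and unequal noise levels, standardization multiplies each design point by a scalar. Our model asks only that these scalars contain an independent random factor.

**Example 2 (Heavy-tailed covariates).** A multivariate $t$ vector is a Gaussian vector times an independent scalar. For pools drawn from this law with a fixed number of degrees of freedom, we obtain $\mathbb E\|\pi^*\|_0\le k+O(p)$ for every $n$, $k$ and scale matrix, with no added perturbation.

**Example 3 (Packing semidefinite programs).** Rescaling the constraints $\langle A_i,Y\rangle\le1$ amounts to perturbing their right-hand sides. Our results then bound the number of active constraints and the rank of extreme points.

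The resulting sparsity has algorithmic consequences. For general criteria, rounding the relaxation to within a factor $1-\epsilon$ needs a budget of order $p/\epsilon^2$ in the worst case. On perturbed pools, order $p/\epsilon^{3/2}$ suffices. For D-optimality, the combinatorial problem itself can be solved in time exponential only in $p$.

## 2. Problem formulation and backgrounds

**Definition 1 (smoothed pool).** Fix $\sigma\in(0,1]$ and arbitrary nonzero $p\times p$ matrices $A_1,\dots,A_n\succeq0$. The $\sigma$-*smoothed pool* has information matrices $H_i=e^{\theta_i}A_i$, where the $\theta_i$ are independent exponential variables with mean $\sigma$. A *design* is a vector $\pi\in[0,1]^n$, and $M(\pi)=\sum_i\pi_iH_i$. The pool is *linear* if $A_i=z_iz_i^\top$ for vectors $z_i$ spanning $\mathbb R^p$. Its design points are then $x_i=e^{\theta_i/2}z_i$.

This model covers many other laws. Suppose a log-scale has a density $\rho$ for which $e^{u/\sigma}\rho(u)$ is nondecreasing. Write $e^{u/\sigma}\rho(u)=\Lambda((-\infty,u])$ for a measure $\Lambda$. Then $\rho(u)=\int e^{-u/\sigma}\mathbb 1\{u\ge b\}\,\Lambda(\mathrm db)$ is a mixture of shifted exponential densities. Conditioning on the shifts and absorbing them into the $A_i$ transfers all our upper bounds.

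Laplace and logistic log-scales are of this kind. So is the multivariate $t$ law with $\nu$ degrees of freedom, where $\rho(u)\propto\exp(-\nu u/2-\nu e^{-u}/2)$ and $\sigma=\min\{1,2/\nu\}$.

**Definition 2 (regular criterion).** A $C^1$ function $f$ on positive definite matrices is *regular* if:

1. $f$ is strictly convex and tends to $+\infty$ at singular matrices;
2. $\nabla f$ is negative definite and semialgebraic;
3. $f(M)$ is a concave function of the covariance $M^{-1}$.

Examples are A-optimality $\mathrm{tr}(M^{-1})$, prediction error $\mathrm{tr}(WM^{-1})$ with $W\succ0$, D-optimality $-\log\det M$, and $\mathrm{tr}(M^{-q})$ for rational $q\in(0,1)$.

**Table 1.** Summary of results. The lower bounds in the last column hold in the ranges of Theorem 8.

| Quantity | Arbitrary pool | $\sigma$-smoothed pool |
|---|---|---|
| Fractional weights, regular criteria | $\Theta(p^2)$ | $\Theta(p/\sigma)$ |
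| Support with replacement, any monotone criterion | $O(p^2)$ | $O(p/\sigma^2)$ |
| Extra experiments for lossless rounding | $O(\sqrt{pk})$ | $\Theta(p^{2/3}(k/\sigma)^{1/3})$ |
| Budget for rounding within $1-\epsilon$, general criteria | $\Theta(p/\epsilon^2)$ | $O(p\,\epsilon^{-3/2}\sigma^{-1/2})$ |
| Exact D-optimal selection | NP-hard | $e^{O(p/\sigma)}\mathrm{poly}(n)$ for $k\ge4p$ |

### 2.1 Related work

The quadratic support bound with replacement is classical (Pukelsheim, 1993). Wang et al. (2017) proved its counterpart without replacement and combined it with the greedy removal method of Avron and Boutsidis (2013). Spectral sparsification (Batson et al., 2012) produces a *nearly* optimal weighted design with linear support. It does not control the support of the optimum, and it ignores the constraints $\pi_i\le1$.

Later rounding algorithms avoid the support question. For A-optimality, a budget of order $p/\epsilon$ suffices on every pool (Nikolov et al., 2022; Lau and Zhou, 2022b). For general criteria, Allen-Zhu et al. (2021) obtained $p/\epsilon^2$, and Nikolov et al. (2022) proved a matching integrality gap for E-optimality. Lau and Zhou (2022a) gave a lossless rounding theorem, which we use as a subroutine. Exact D-optimal selection is NP-hard (Welch, 1982). Harman and Rosa (2025) use the relaxation to discard candidates before an exact search.

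Our model follows the smoothed analysis of Spielman and Teng (2004). The closest geometric results concern ellipsoid fitting: $p^2/\mathrm{polylog}(p)$ Gaussian points lie on a common ellipsoid (Kane and Diakonikolas, 2023; Potechin et al., 2023). Gaussian lengths have relative spread of order $p^{-1/2}$, which is the value of $\sigma$ at which our bound $p/\sigma^2$ becomes quadratic.

The proofs borrow several ideas:

- The link between a divergence and the dimension of a face comes from work on degrees of freedom (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012).
- Our uniform bound uses Gaussian PAC-Bayesian smoothing (Audibert and Catoni, 2011), the random thinning of Clarkson and Shor (1989), and a determinant estimate of Nikolov (2015).
- Counting integer solutions by reduced cost is familiar from random integer programming (Dyer and Frieze, 1989; Dey et al., 2021). Exchange inequalities for D-optimality were analyzed by Madan et al. (2019).

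### 2.2 Notations

We write $\langle A,B\rangle=\mathrm{tr}(AB)$ for symmetric matrices, $\|\cdot\|$ for the spectral or Euclidean norm, and $u_+=\max\{u,0\}$. A coordinate is *fractional* if it lies in $(0,1)$. Budgets $k$ are integers. The letters $c,C$ and the notation $O(\cdot)$ stand for absolute constants. We set

$$\Gamma(k)=p/\sigma^2+p^{1/3}(k/\sigma)^{2/3}.$$

## 3. Methods and main results

Proofs are in Section 5, and the published facts they use are stated in Appendix A.

### 3.1 Continuous optimization and greedy selection

The first theorem allows arbitrary linear side constraints.

**Theorem 3.** *Let $f$ be regular. Let $P$ be a subset of $[0,1]^n$ defined by $r$ fixed linear inequalities and containing a design with $M(\pi)\succ0$. On a $\sigma$-smoothed pool, let $B$ be the set of coordinates that are fractional in at least one minimizer of $f(M(\pi))$ over $P$. Then*

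$$\mathbb E|B|\le 2r+38\,(64+1/\sigma)\,p .$$

*In particular, the solution of (1) satisfies $\mathbb E\|\pi^*\|_0\le k+O(p/\sigma)$.*

Selection with replacement is the case $P=\{\pi\ge0:\|\pi\|_1\le1/2\}$, after multiplying every $A_i$ by $2k$. There the entire support has expected size $O(p/\sigma)$.

Wang et al. (2017, Secs. 3.1 and 3.4) show that the value of (1) is a lower bound on the minimax risk. They also show that greedy removal from the support of $\pi^*$ comes within a factor $(\|\pi^*\|_0-p+1)/(k-p+1)$ of this value. Theorem 3 therefore gives the ratio conjectured in their Table 1.

**Corollary 4.** *On a $\sigma$-smoothed linear pool with $p\le k\le n$, the risk of greedy removal from the support of $\pi^*$, divided by the minimax risk, has expectation at most $1+Cp/(\sigma(k-p+1))$.*

### 3.2 All criteria simultaneously

Call a design $\pi$ *efficient* if no design $\pi'$ has both $M(\pi')\succeq M(\pi)$ and $\|\pi'\|_1<\|\pi\|_1$. Under a budget constraint, every continuous criterion that is monotone in $M$ has an efficient optimal design, namely an optimal design of least total weight. This includes nonsmooth criteria such as E- and G-optimality.

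**Theorem 5.** *With probability at least $1-e^{-p/\sigma^2}$, a $\sigma$-smoothed pool has the following properties for all integers $k\ge0$.*

*(a) If $Y\succeq0$ and $\langle H_i,Y\rangle>1$ for at most $k$ indices, then $\langle H_i,Y\rangle=1$ for at most $C\Gamma(k)$ indices.*

*(b) An efficient design with at most $k$ coordinates equal to one has at most $C\Gamma(k)$ fractional coordinates.*

*(c) Every extreme point of $\{Y\succeq0:\langle H_i,Y\rangle\le1\text{ for all }i\}$ has rank at most $C\sqrt p/\sigma$.*

For linear pools and $k=0$, part (a) says that no centered ellipsoid enclosing the pool touches more than $O(p/\sigma^2)$ points. Part (b) holds even if the criterion is chosen after seeing the pool. Part (c) replaces the number of constraints by $O(p/\sigma^2)$ in the rank bound of Barvinok (1995) and Pataki (1998).

### 3.3 Rounding with few extra experiments

Wang et al. (2017, Sec. 6.1) asked how small an unweighted one-sided spectral approximation of a weighted design can be. For smoothed pools we have the following answer.

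**Theorem 6.** *Consider a $\sigma$-smoothed linear pool on the event of Theorem 5. For every $k\ge p$ and every design with $\|\pi\|_1\le k$, there is a set $S\subseteq[n]$ such that*

$$M_S\succeq M(\pi),\qquad |S|\le\|\pi\|_1+Cp^{2/3}(k/\sigma)^{1/3}.$$

*It is obtained in randomized polynomial time from an optimal solution of one semidefinite program.*

Apply the theorem to $(1-\epsilon)\pi$. If $k\ge Cp\,\epsilon^{-3/2}\sigma^{-1/2}$, it gives $|S|\le k$ and $M_S\succeq(1-\epsilon)M(\pi)$. This budget therefore yields efficiency $1-\epsilon$ for every nondecreasing criterion that is homogeneous of degree one.

### 3.4 Exact selection

Let $M_*$ be the optimal information matrix of the D-optimal version of (1). Give each $k$-subset the *score* $\prod_{i\in S}x_i^\top M_*^{-1}x_i$. Call $S$ *exchange-optimal* if $\det M_S>0$ and no swap of one point increases $\det M_S$. Every D-optimal subset is exchange-optimal.

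**Theorem 7.** *Consider a $\sigma$-smoothed linear pool with $4p\le k\le n$. Let $\mathcal L$ be the number of $k$-subsets whose score is at least the lowest score of an exchange-optimal subset. Then $\mathbb E\log\mathcal L\le Cp/\sigma$.*

This gives an exact algorithm with failure probability at most $\eta$ over the pool:

1. Solve the relaxation.
2. List the $\lceil\exp(Cp/(\sigma\eta))\rceil$ subsets of highest score. This takes polynomial time per subset (Lawler, 1972).
3. Return the listed subset of largest determinant.

The exponent depends on neither $n$ nor $k$. The theorem also bounds the number of local optima of Fedorov's exchange algorithm.

### 3.5 Lower bounds

**Theorem 8.** *There is $c>0$ such that, for $\sigma\le c$ and $p\ge2$, each statement below holds for some $\sigma$-smoothed linear pool.*

*(a) If $\sigma\ge1/p$ and $p\le k\le cp/\sigma$, then the solution of (1) satisfies $\mathbb E\|\pi^*\|_0\ge k+cp/\sigma$.*

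*(b) If $k\ge0$, then with probability at least $0.8$ some $Y\succeq0$ has $x_i^\top Yx_i>1$ for at most $k$ indices and $x_i^\top Yx_i=1$ for at least $c\min\{p^2,\Gamma(k)\}$ indices.*

*(c) If $p/\sigma^2\le k\le\sigma p^{5/2}$, then with probability at least $0.8$ there is a design with $\|\pi\|_1\le k$ for which $M_S\succeq M(\pi)$ forces $|S|\ge\|\pi\|_1+cp^{2/3}(k/\sigma)^{1/3}$.*

Taking $\sigma=1/p$ and $k=3p$ in (a) gives pools with $\|\pi^*\|_0\ge cp^2$ for all large $p$. Their matrices $x_ix_i^\top$ are linearly independent, so the general position assumption of Wang et al. holds. Under that assumption alone, the support conjecture is therefore false.

## 4. Discussion

### 4.1 The perturbation model

Linear bounds require $\sigma$ to be bounded away from zero. The simulations of Wang et al. (2017) use Gaussian rows and rows with independent $t$ entries. Our theorems do not give a linear bound for these two ensembles. For Gaussian rows, the relative spread of the length given the direction is only of order $p^{-1/2}$.

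### 4.2 Greedy and exact methods

Theorem 8(a) does not rule out a ratio $1+O(p/(k-p))$ for greedy removal on every pool. It shows that a support bound cannot prove one. Theorem 7 uses the invariance of D-optimality under linear changes of coordinates, and we have no analogue for A-optimality.

## 5. Proofs

### 5.1 Proof of Theorem 3

We bound $|B|$ by the divergence of a vector field in $\theta$. We then integrate each partial derivative along its own coordinate and charge the result to a leverage score.

Let $\theta$ range over $\mathbb R^n$. By strict convexity, all minimizers share one matrix $M_*(\theta)\succ0$. This matrix is continuous in $\theta$, because $P$ is compact and limits of minimizers are minimizers. Put

$$g_i=-\langle\nabla f(M_*),A_i\rangle>0,\qquad w_i=e^{\theta_i}g_i .$$

The first-order condition says that a design is optimal exactly when it maximizes $\pi'\mapsto\sum_i\pi'_iw_i$ over $P$, with $w$ evaluated at that design. Hence $M_*$ and $g$ are semialgebraic functions of $(e^{\theta_1},\dots,e^{\theta_n})$.

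By Fact A.1, we can choose a semialgebraic minimizer $\pi(\theta)$ in the relative interior of the set of minimizers. Its fractional coordinates are exactly $B$. Define

$$t_i=\pi_i\,\|M_*^{-1/2}H_iM_*^{-1/2}\|,\qquad\text{so that}\quad t_i\le1,\quad\sum_it_i\le p .\tag{2}$$

**Lemma 9.** *For almost every $\theta$, $\ -\sum_i\partial\log g_i/\partial\theta_i\ge|B|-r$.*

*Proof.* Let $F$ be the face of $P$ whose relative interior contains $\pi$, and let $T$ be the linear space parallel to $F$. The space $T$ contains every vector supported on $B$ on which the $r$ constraint functionals vanish. Thus $\dim T\ge|B|-r$. Optimality gives $w\perp T$.

Outside a null set, $F$ is locally constant and $\pi,g$ are locally $C^1$. A coordinate with $\pi_i=0$ vanishes on all of $F$, so $M_*$ is locally independent of that $\theta_i$. We discard these coordinates and assume that all $\pi_i>0$.

Let $N=(-\partial\log g_i/\partial\theta_j)_{i,j}$, and let

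$$U=\Big\{v:\sum_iw_iv_i\tau_i=0\text{ for all }\tau\in T\Big\}.$$

This space has codimension $\dim T$. Differentiating $w\perp T$ shows that $v-Nv\in U$ for every $v$. So $U$ is invariant under $N$, and $N$ acts as the identity on the quotient by $U$. Consequently,

$$\mathrm{tr}N=\dim T+\mathrm{tr}(N|_U).$$

Take $v\in U$, and let $\tau\in T$ be the derivative of $\pi$ in direction $v$. The derivative of $M_*$ is $\sum_i(\tau_i+\pi_iv_i)H_i$. Monotonicity of $\nabla f$ gives

$$0\le\sum_i(\tau_i+\pi_iv_i)\,w_i(Nv)_i=\sum_i\pi_iw_i\,v_i(Nv)_i ,$$

where the equality uses $Nv\in U$. Sum this over a basis of $U$ that is orthonormal for the weights $\pi_iw_i$. The result is $\mathrm{tr}(N|_U)\ge0$. ∎

**Lemma 10.** *Let $M,M'\succ0$ and $0\ne A\succeq0$. Put $g=-\langle\nabla f(M),A\rangle$, $g'=-\langle\nabla f(M'),A\rangle$ and $h=\|M^{-1/2}AM^{-1/2}\|$. Then*

$$f(M)-f(M')-\langle\nabla f(M'),M-M'\rangle\ge(\sqrt g-\sqrt{g'})^2/h .$$

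*Proof.* For $s>-1/h$, diagonalizing $M^{-1/2}AM^{-1/2}$ gives

$$(M+sA)^{-1}-M^{-1}\preceq-\frac{s}{1+sh}\,M^{-1}AM^{-1}.$$

As a function of $M^{-1}$, $f$ is concave with gradient $-M\nabla f(M)M\succ0$. Therefore $f(M+sA)\le f(M)-sg/(1+sh)$.

Convexity gives $f(M+sA)\ge f(M')+\langle\nabla f(M'),M-M'\rangle-sg'$. The left side of the claim is thus at least $sg/(1+sh)-sg'$. Choose $s$ with $1+sh=\sqrt{g/g'}$. ∎

Now fix $i$ and all $\theta_j$ with $j\ne i$, and regard every quantity as a function of $u=\theta_i$. The optimal value $V(u)$ is nonincreasing. A minimizer with $i$th coordinate zero therefore remains a minimizer when $u$ decreases. Define

$$u_0=\sup\{u:\text{some minimizer has $i$th coordinate zero}\}\in[-\infty,\infty].\tag{3}$$

Then $M_*$ is constant for $u\le u_0$, and $\pi_i(u)>0$ for $u>u_0$.

**Lemma 11.** *Let $u\le v\le u+L$ with $L=1/64$. Let $\phi$ be the Lebesgue measure of $\{s\in[u,v]:0<\pi_i(s)<1\}$. The oscillation of $\log g_i$ on $[u,v]$ is at most $\phi/2+19\,t_i(v)$.*

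*Proof.* We may assume $u\ge u_0$. Write $t=t_i(v)$ and $h=\|M_*(v)^{-1/2}A_iM_*(v)^{-1/2}\|$, so that $t=\pi_i(v)e^vh$.

The function $V$ is continuous and piecewise $C^1$. Holding the design $\pi(s)$ fixed gives an upper bound on $V$ that is tight at $s$. Hence $V'(s)=-\pi_i(s)e^sg_i(s)$ wherever the derivative exists.

For $u'\in[u,v]$, apply Lemma 10 with $M=M_*(v)$ and $M'=M_*(u')$. Optimality at $u'$ gives $\sum_j(\pi_j(v)-\pi_j(u'))w_j(u')\le0$. It follows that

$$
\begin{aligned}
\frac{\big(\sqrt{g_i(v)}-\sqrt{g_i(u')}\big)^2}{h}
&\le V(v)-V(u')+\pi_i(v)(e^v-e^{u'})g_i(u')\\
&=\int_{u'}^v\big[\pi_i(v)g_i(u')-\pi_i(s)g_i(s)\big]e^s\,\mathrm ds .
\end{aligned}
$$

Let $\alpha$ and $\beta$ be the maximum and minimum of $\sqrt{g_i}$ on $[u,v]$. The bracket is at most $\pi_i(v)\alpha^2$ where $\pi_i(s)$ is fractional. It is at most $\pi_i(v)(\alpha^2-\beta^2)$ where $\pi_i(s)=1$. Taking $u'$ at the maximum and then at the minimum yields

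$$(\alpha-\beta)^2\le4t\big[\alpha^2\phi+(\alpha^2-\beta^2)L\big].$$

With $\delta=1-\beta/\alpha$, this gives $\delta^2\le4t(\phi+2\delta L)$. Hence $\delta\le2\sqrt{t\phi}+8tL\le3/8$. The oscillation equals

$$-2\log(1-\delta)\le3\delta\le6\sqrt{t\phi}+t\le\phi/2+19t .\qquad∎$$

*Completion of the proof.* By Fact A.1, the number of intervals of monotonicity of $g_i$ in $\theta_i$ is bounded uniformly in the other coordinates. With Lemma 11, this uniformly bounds the total variation of $\log g_i$ on intervals of length $L$. So $\partial\log g_i/\partial\theta_i$ is integrable under the law of $\theta$.

Put $\kappa=1/(\sigma(1-e^{-L/\sigma}))\le1/\sigma+64$. For integrable $\psi$, Fubini's theorem gives

$$\mathbb E\,\psi(\theta_i)=\kappa\,\mathbb E\int_{(\theta_i-L)_+}^{\theta_i}\psi(s)\,\mathrm ds .$$

Condition on the other coordinates, and apply this identity to $-\partial\log g_i/\partial\theta_i$ and to $\mathbb 1\{i\in B\}$. Lemma 11 then gives

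$$\mathbb E\Big[-\frac{\partial\log g_i}{\partial\theta_i}\Big]\le\frac12\Pr[i\in B]+19\kappa\,\mathbb Et_i .$$

Summing over $i$ and using Lemma 9 and (2), we obtain $\mathbb E|B|-r\le\frac12\mathbb E|B|+19\kappa p$. ∎

### 5.2 Proof of Theorem 5

We prove a stronger statement that counts the points in a shell.

**Lemma 12.** *Fix $k\ge0$, $\delta\in(0,\sigma/12]$ and $\tau>0$. With probability at least $1-e^{-\tau}$, every $Y\succeq0$ with $\#\{i:\langle H_i,Y\rangle>1\}\le k$ satisfies*

$$\#\{i:1-\delta/2\le\langle H_i,Y\rangle\le1\}\le C\Big(\frac p{\delta^2}+\frac{k\delta}\sigma+p\log\Big(2+\frac kp\Big)+\tau\Big).$$

*Proof.* **Step 1: a test function.** Let $\lambda=12\delta/\sigma\le1$ and

$$\psi(v)=\mathbb 1\{1-\delta<v\le1+\delta\}-\lambda\,\mathbb 1\{v>1+\delta\}.$$

Fix a symmetric matrix $Z$ and put $v=\langle H_i,Z\rangle$. The exponential law gives $\Pr[v>1-\delta]\le e^{3\delta/\sigma}\Pr[v>1+\delta]$. Hence

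$$\mathbb Ee^{\psi(v)}\le1+\Pr[v>1+\delta]\big\{(e-1)(e^{\lambda/4}-1)-(1-e^{-\lambda})\big\}\le1 .\tag{4}$$

**Step 2: a prior built from a subsample.** For $R\subseteq[n]$, let $W_R$ be the range of $\sum_{i\in R}H_i$, and let $d$ be its dimension. Let $T_R=(i_1,\dots,i_d)\in R^d$ maximize the determinant of $H_{i_1}+\dots+H_{i_d}$ on $W_R$, with ties broken lexicographically. Call the maximizing sum $J_R$.

Set $m=\lceil400/\delta^2\rceil$. Let $Q_R$ be the law of $2m$ independent $\mathcal N(0,J_R^{-1})$ vectors $\xi_1,\xi_1',\dots,\xi_m,\xi_m'$ in $W_R$, and put

$$Z=\frac1m\sum_{j=1}^m\big(\xi_j\xi_j^\top-\xi_j'\xi_j'^\top\big).$$

Let $R$ contain each index independently with probability $q=p/(2p+k)\le1/2$. Define

$$\Xi(\theta)=\mathbb E_R\int\exp\Big(\sum_{i\notin R}\psi(\langle H_i,Z\rangle)\Big)\,\mathrm dQ_R .$$

The law $Q_R$ depends only on $(\theta_i)_{i\in R}$, so (4) gives $\mathbb E\,\Xi\le1$. Thus $\log\Xi\le\tau$ with probability at least $1-e^{-\tau}$.

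Fix such a $\theta$ and any $Y$ as in the lemma. Let $I=\{i:\langle H_i,Y\rangle\le1\}$, and let $K\subseteq I$ be the shell. We may assume $I\ne\emptyset$.

Let $\mathcal E$ be the event that $R\subseteq I$ and $R$ contains all entries of $T_I$. On this event $Q_R=Q_I$, because $J_I$ is nonsingular on $W_I$, as Step 3 shows. Moreover,

$$\Pr[\mathcal E]\ge q^p(1-q)^k\ge q^pe^{-2p},\qquad\mathbb E\big[\,|K\setminus R|\ \big|\ \mathcal E\big]\ge(|K|-p)/2 .\tag{5}$$

**Step 3: a posterior.** Work on $W_I$, of dimension $d$. Replace $Y$ by its compression to this space, which leaves $\langle H_i,Y\rangle$ unchanged for $i\in I$.

Maximize $\det\sum_{i\in I}u_iH_i$ over $u\ge0$ with $\sum_iu_i=d$, and let $Y_1$ be the inverse of the optimal matrix. The first-order condition gives $\langle H_i,Y_1\rangle\le1$ for $i\in I$.

Expand $\det\sum_iu_iH_i$ in mixed discriminants $D$. These are nonnegative on positive semidefinite matrices, so

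$$d!\,D(H_{i_1},\dots,H_{i_d})\le\det(H_{i_1}+\dots+H_{i_d})\le\det J_I .$$

Therefore $\det Y_1^{-1}\le(d^d/d!)\det J_I\le e^d\det J_I$. Also $\langle J_I,Y+Y_1\rangle\le2d$. For $\Sigma\in\{Y+Y_1,\,Y_1\}$ it follows that

$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,J_I^{-1})\big)=\tfrac12\big(\langle J_I,\Sigma\rangle-d-\log\det(J_I\Sigma)\big)\le p .$$

Under the posterior $Q'$, let $\xi_j\sim\mathcal N(0,Y+Y_1)$ and $\xi_j'\sim\mathcal N(0,Y_1)$, all independent. Then $\mathrm{KL}(Q'\|Q_I)\le2mp$.

**Step 4: no inner point contributes negatively.** Take $i\in I$. Under $Q'$, the variable $v=\langle H_i,Z\rangle$ has mean $w=\langle H_i,Y\rangle\le1$ and variance at most $10/m$. Chebyshev's inequality gives $\Pr[|v-w|\ge\delta/2]\le1/10$.

The variable $v$ is a linear combination of independent $\chi^2_m$ variables, so its survival function $G$ is log-concave (Fact A.2). Since $G(w+\delta)\le G(w-\delta)/9$ and $w\le1$, log-concavity gives $G(1+\delta)\le G(1-\delta)/9$. Hence

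$$\mathbb E_{Q'}\psi(v)=G(1-\delta)-(1+\lambda)G(1+\delta)\ge\tfrac79\,G(1-\delta).$$

This is nonnegative for all $i\in I$, and at least $0.7$ for $i\in K$. Each of the at most $k$ other indices contributes at least $-\lambda$.

Restrict $\mathbb E_R$ to $\mathcal E$. Apply the variational inequality of Fact A.2, then Jensen's inequality in $R$, and then (5). This gives

$$\tau\ge\log\Xi\ge-p\log(2+k/p)-2p+0.35(|K|-p)-\lambda k-2mp .\qquad∎$$

*Completion of the proof.* For each $k$, apply Lemma 12 with

$$\delta=\tfrac1{12}\min\{\sigma,(p\sigma/k)^{1/3}\},\qquad\tau=p/\sigma^2+2\log(k+2),$$

where $\delta=\sigma/12$ if $k=0$. Every term in the bound is $O(\Gamma(k))$, and the failure probabilities sum to less than $e^{-p/\sigma^2}$. This proves (a).

For (b), let $\pi$ be efficient. Then

$$\|\pi\|_1=\min_{\pi'\in[0,1]^n}\ \sup_{Y\succeq0}\big\{\|\pi'\|_1+\langle Y,M(\pi)-M(\pi')\rangle\big\}.$$

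The cube is compact, so the minimax theorem applies. With $w_i=\langle H_i,Y\rangle$, it gives

$$\inf_{Y\succeq0}\sum_i\big[(1-\pi_i)(w_i-1)_++\pi_i(1-w_i)_+\big]=0 .$$

So some $Y$ has $w_i\le1+\delta/8$ whenever $\pi_i<1$, and $w_i\ge1-\delta/8$ whenever $\pi_i>0$. Lemma 12 applies to $Y/(1+\delta/8)$, whose shell contains all fractional coordinates.

For (c), an extreme point of rank $s$ has at least $s(s+1)/2$ active constraints. Otherwise, a nonzero symmetric matrix supported on its range would be orthogonal to all active $H_i$, and small multiples of it could be both added and subtracted. Now apply (a) with $k=0$. ∎

### 5.3 Proof of Theorem 6

Let $\pi'$ minimize $\|\pi'\|_1$ over designs with $M(\pi')\succeq M(\pi)$. This is a semidefinite program, and $\pi'$ is efficient. By Theorem 5(b), the total weight $\omega$ of its fractional coordinates satisfies

$$\omega\le\min\{k,C\Gamma(k)\}=O\big(p^{1/3}(k/\sigma)^{2/3}\big).$$

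Here we used $\min\{k,p/\sigma^2\}\le k^{2/3}(p/\sigma^2)^{1/3}$.

Keep the coordinates equal to one, and round the fractional ones by Fact A.3. The resulting set has $M_S\succeq M(\pi')$ and $|S|\le\|\pi'\|_1+O(p+\sqrt{p\omega})$. Since $k\ge p$, this is the claim. ∎

### 5.4 Proof of Theorem 7

We use the notation of Section 5.1 with $P=\{\pi\in[0,1]^n:\|\pi\|_1\le k\}$. Let $\mu$ be the $k$th largest of the $w_i$, and put $\gamma_i=\log(w_i/\mu)$. Optimality gives $\|\pi\|_1=k$, with $\pi_i=1$ when $\gamma_i>0$ and $\pi_i=0$ when $\gamma_i<0$.

**Lemma 13.** *For any regular criterion, all minimizers almost surely have the same support. For $\delta\ge0$,*

$$\mathbb E\,\#\{i:\pi_i=0,\ \gamma_i\ge-\delta\}\le(e^{\delta/\sigma}-1)\,\mathbb E\|\pi\|_0 .$$

*Proof.* Fix the coordinates other than $\theta_i$, and recall (3). Suppose $u_0>-\infty$, since otherwise $i$ is always in the support. For $u\le u_0$, both $g_i$ and $\mu$ are constant. A minimizer with $i$th coordinate zero remains optimal exactly as long as $e^ug_i\le\mu$. So $u_0=\log(\mu/g_i)$, and $\gamma_i=u-u_0$ in this range.

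Thus $i$ is in the support of no minimizer when $\theta_i<u_0$, and of every minimizer when $\theta_i>u_0$. Finally,

$$\Pr[u_0-\delta\le\theta_i\le u_0]\le(e^{\delta/\sigma}-1)\Pr[\theta_i>u_0].\qquad∎$$

For the rest of this subsection, $f=-\log\det$. Then $w_i=x_i^\top M_*^{-1}x_i$ and $k\mu\le\sum_i\pi_iw_i=p$, so $\mu\le p/k\le1/4$.

**Lemma 14.** *Let $\mathcal N(\delta)=\#\{i:|\gamma_i|\le\delta\}$. For all $\delta\ge0$,*

$$\mathbb E\,\mathcal N(\delta)\le Cp/\sigma+C(k+p/\sigma)(e^{\delta/\sigma}-1).$$

*Proof.* Theorem 3 and Lemma 13 handle the indices with $\pi_i<1$. For the others, vary $u=\theta_i$ in an interval on which $\pi_i=1$. Adding the optimality inequalities at two points $u,u'$ of this interval gives

$$\big\langle M_*(u')-M_*(u),\ M_*(u)^{-1}-M_*(u')^{-1}\big\rangle\le(e^{u'}-e^u)\big(g_i(u)-g_i(u')\big).$$

Where $M_*$ is differentiable, put $E=M_*^{-1/2}(\mathrm dM_*/\mathrm du)M_*^{-1/2}$. Then $|(\log g_j)'|\le\|E\|$ for all $j$. The display gives $\mathrm{tr}(E^2)\le w_i\|E\|$, so $\|E\|\le w_i$. If $\gamma_i\le1/3$, then $w_i\le e^{1/3}/4$, and

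$$\big(\log(w_i/w_j)\big)'\ge1-2w_i\ge1/4\qquad\text{for all }j\ne i .\tag{6}$$

Consider the values of $u$ at which $\pi_i=1$ and $w_i=w_j=\mu$ for a given $j\ne i$. By (6) they contain no interval, so by semialgebraicity they are finitely many. Hence almost surely at most one index has $\pi_i=1$ and $\gamma_i=0$.

Where $\gamma_i>0$, we have $\pi_i=1$, and $\mu$ is an order statistic of the other $w_j$. So (6) gives $\gamma_i'\ge1/4$ whenever $0<\gamma_i\le1/3$. Let $u_1=\inf\{u\ge0:\gamma_i(u)>0\}$. By continuity,

$$\gamma_i(u)\ge\min\{(u-u_1)/4,\ 1/3\}\qquad\text{for }u>u_1 .$$

For $\delta<1/3$, it follows that $\Pr[0<\gamma_i\le\delta]\le(4\delta/\sigma)\Pr[\gamma_i>0]$. At most $k$ indices have $\gamma_i>0$, so these probabilities sum to at most $4k\delta/\sigma$. The same bound is trivial for $\delta\ge1/3$. ∎

For a $k$-subset $S$ with indicator vector $s$, define

$$\mathrm{cost}(S)=\sum_i|s_i-\pi_i|\,|\gamma_i|=\sum_i\pi_i\log w_i-\sum_{i\in S}\log w_i .$$

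A higher score is the same as a lower cost.

**Lemma 15.** *Every exchange-optimal $S$ satisfies $\mathrm{cost}(S)\le96\,(p/k)\,\|s-\pi\|_1$.*

*Proof.* Choose coordinates in which $M_*=I$. Put $m=\|s-\pi\|_1/2$, and assume $m>0$. Let $\ell_i=x_i^\top M_S^{-1}x_i$ and $\ell=\min_{i\in S}\ell_i\le p/k\le1/4$.

Swapping $i\in S$ for $j\notin S$ multiplies the determinant by $(1-\ell_i)(1+\ell_j)+(x_i^\top M_S^{-1}x_j)^2$. Hence $\ell_j\le\ell/(1-\ell)$ for all $j\notin S$. Define

$$Q=\mathrm{tr}M_S+\mathrm{tr}M_S^{-1}-2p,\qquad R=\sum_i|s_i-\pi_i|\,|w_i-\mu|=p-\mathrm{tr}M_S .$$

Then

$$Q+R=\sum_i(\pi_i-s_i)\ell_i\le m\Big(\frac{\ell}{1-\ell}-\ell\Big)\le\tfrac43m\ell^2\le\tfrac13m\ell .\tag{7}$$

By Cauchy–Schwarz, $(\ell_i-w_i)^2$ is at most $w_i\,x_i^\top(M_S^{-1}-I)^2x_i$. It is also at most $\ell_i\,x_i^\top(M_S^{-1}-2I+M_S)x_i$. Summing these bounds gives

$$\sum_{i\in S}\frac{(\ell_i-w_i)^2}{w_i}\le Q,\qquad\sum_j\pi_j\frac{(\ell_j-w_j)^2}{\ell_j}\le Q .\tag{8}$$

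At least $m$ indices of $S$ have $\pi_i<1$, and hence $w_i\le\mu$. If $\ell\ge2\mu$, the first sum in (8) is at least $m\ell/2$, contradicting (7). The indices outside $S$ carry $\pi$-weight $m$, and those of positive weight have $w_j\ge\mu$. If $\ell\le\mu/3$, the second sum is at least $2m\ell$, again contradicting (7). So $\mu/3<\ell<2\mu$.

If $w_i\ge\mu/6$, then $|w_i-\mu|\ge\mu|\gamma_i|/6$. If $w_i<\mu/6$ and $s_i\ne\pi_i$, then $i\in S$ and

$$(\ell_i-w_i)^2/w_i\ge\mu^2/(36w_i)\ge\mu|\gamma_i|/36 .$$

Therefore $\mathrm{cost}(S)\le36(Q+R)/\mu\le192\,m\mu$. ∎

*Completion of the proof.* Let $\lambda=\max\{k/p,2/\sigma\}$. Let $T$ be the maximum of $\lambda\,\mathrm{cost}(S)$ over exchange-optimal sets. We first show that $\mathbb ET=O(p/\sigma)$.

If $k\le200p/\sigma$, Lemma 15 and $\|s-\pi\|_1\le2k$ give $T\le192p\lambda=O(p/\sigma)$.

Otherwise $\lambda=k/p$. By Lemma 15, at least half of $\|s-\pi\|_1$ comes from indices with $|\gamma_i|\le192p/k\le\sigma$. Hence $T\le192\,\mathcal N(192p/k)$, and Lemma 14 gives $\mathbb ET=O(p/\sigma)$.

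Next put $\Omega=\sum_ie^{-\lambda|\gamma_i|}=\int_0^\infty\lambda e^{-\lambda\delta}\mathcal N(\delta)\,\mathrm d\delta$. Lemma 14 gives

$$\mathbb E\,\Omega\le\frac{Cp}\sigma+\frac{C(k+p/\sigma)}{\lambda\sigma-1}=O(p/\sigma).$$

Since $\pi_i\in\{0,1\}$ whenever $\gamma_i\ne0$,

$$\mathcal L\le e^T\sum_Se^{-\lambda\,\mathrm{cost}(S)}\le e^T\prod_i\big(1+e^{-\lambda|\gamma_i|}\big)\le e^{T+\Omega}.\qquad∎$$

The algorithm needs the $w_i$ only to relative accuracy $\sigma/k^2$. Errors of that size change $\lambda\,\mathrm{cost}(S)$ by $O(1)$, and the last bound by a constant factor.

### 5.5 Proof of Theorem 8

Split the coordinates into $\lfloor p/d\rfloor$ blocks of size $d$. In each block, the base pool contains $N$ copies of $z_e=\mathbf e_u+\mathbf e_v$ for each of the $n_0=d(d-1)/2$ pairs $e=\{u,v\}$. Each leftover coordinate receives one coordinate vector.

**Proof of (a).** Take $N=1$ and $d=\lfloor1/\sigma\rfloor\ge100$. We show that many points are nearly active, and then apply Lemma 13.

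In a block, let $\Theta$ be the symmetric matrix with off-diagonal entries $\theta_e$ and zero diagonal. The variables $\theta_e^2$ have mean $2\sigma^2$ and variance $20\sigma^4$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all rows of $\Theta$ have squared norm at most $9d\sigma^2\le9/d$. Call such a block good.

In a good block, $U=I-\Theta/2$ satisfies

$$e^{\theta_e}\|Uz_e\|^2\le2e^{\theta_e}(1-\theta_e+4.5/d)\le2e^{4.5/d}.$$

Let $k_0$, $M_0$ and $f_0=\mathrm{tr}(M_0^{-1})$ be the weight, information matrix and objective value of $\pi^*$ in this block. Cauchy–Schwarz gives

$$f_0\ge\frac{(\mathrm{tr}\,U)^2}{\mathrm{tr}(UM_0U)}\ge\frac{d^2e^{-4.5/d}}{2k_0}.$$

Suppose that $q=k_0/n_0\le1/2$. The uniform design with weights $q$ has information matrix $M_1\succeq q(d-2)I$. Therefore

$$\mathrm{tr}(M_1^{-1})\le e^{4.5/d}\,\frac{d-1}{d-2}\,f_0\le(1+6/d)f_0 .$$

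Convexity gives $\mathrm{tr}(M_1^{-1})\ge f_0+\sum_e(\pi_e^*-q)w_e$. With $\mu$ as in Section 5.4, it follows that

$$q\sum_e(\mu-w_e)_++(1-q)\sum_e(w_e-\mu)_+\le6f_0/d .$$

Also $f_0=\sum_e\pi_e^*w_e=k_0\mu+\sum_e(w_e-\mu)_+$, so $f_0\le k_0\mu/0.88$. The average of $(1-w_e/\mu)_+$ over the block is then at most $7/d$. Hence at least half of its points have $w_e/\mu\ge1-14/d\ge e^{-17\sigma}$.

At most $2k/n_0$ blocks have $q>1/2$. Lemma 13 now gives

$$e^{17}\,\mathbb E\|\pi^*\|_0\ge\mathbb E\,\#\{i:\gamma_i\ge-17\sigma\}\ge\frac{\lfloor p/d\rfloor n_0}{4}-k\ge\frac p{20\sigma}-k .$$

This proves (a) when $c$ is small.

**Proof of (b).** For a small constant $c_0$, take

$$N=\max\{1,\lfloor(k\sigma^2/p)^{1/3}\rfloor\},\qquad d=\min\{p,\lfloor c_0N^2/\sigma^2\rfloor\}.$$

Then $d\ge2$ and $pd$ is of order $\min\{p^2,\Gamma(k)\}$. If $k\ge p/\sigma^2$, then $Npd\le k$. Otherwise $N=1$.

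Let $\varphi_e$ be the smallest $\theta_i$ among the copies of $e$. These variables are independent and exponential with mean $\sigma/N$, and $\nu=\mathbb Ee^{-\varphi_e}\ge1/2$. In each block, let $G$ have off-diagonal entries $e^{-\varphi_e}-\nu$ and zero diagonal.

Fact A.4 gives $\mathbb E\|G\|\le C\sqrt d\,\sigma/N$. For small $c_0$, we have $\|G\|\le1/4$ with probability at least $0.9$. Call such a block good. By Markov's inequality, at least half of the blocks are good with probability at least $0.8$.

Set $Y=(\nu I+G)/2\succeq I/8$ on good blocks and $Y=0$ elsewhere. In a good block, $z_e^\top Yz_e=e^{-\varphi_e}$. The shortest copy of each pair therefore lies on the boundary, and the other $N-1$ copies lie outside. This gives $\Omega(pd)$ boundary points and at most $(N-1)pd\le k$ outside points.

**Proof of (c).** Keep the construction of (b). In a good block, give weight one to the outside copies. Give the shortest copy of $e$ weight $1/2+\zeta_e/4$, with signs $\zeta_e\in\{\pm1\}$ chosen below. Set $\pi=0$ elsewhere. Then $\|\pi\|_1\le k$.

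Suppose $M_S\succeq M(\pi)$, and let $s$ be the indicator vector of $S$. Fix a good block. Let $\Delta\succeq0$ be the corresponding block of $M_S-M(\pi)$, with off-diagonal entries $\Delta_e$. Let $X=\sum_i(s_i-\pi_i)$, summed over the block. With $w_i=x_i^\top Yx_i$, put

$$R_e=\sum_{i\text{ copy of }e}(\pi_i-s_i)(w_i-1)\ge0 .$$

Direct computation gives

$$X=\langle Y,\Delta\rangle+\sum_eR_e\ge\tfrac18\mathrm{tr}\Delta+\sum_eR_e,\qquad e^{-\varphi_e}\Delta_e+R_e\equiv\zeta_e/4\pmod 1 .$$

Let $\chi$ be the $1$-periodic, $4$-Lipschitz triangle wave with $\chi(0)=0$ and $\chi(\pm1/4)=\pm1$. Then

$$\sum_e\zeta_e\,\chi(e^{-\varphi_e}\Delta_e)\ge n_0-4\sum_eR_e\ge n_0-4X .\tag{9}$$

Let $X_0=c_1d^{3/2}$. For independent uniform signs, the two parts of Fact A.4 give

$$\mathbb E_\zeta\sup_{\Delta\succeq0,\ \mathrm{tr}\Delta\le8X_0}\ \sum_e\zeta_e\,\chi(e^{-\varphi_e}\Delta_e)\le CX_0\sqrt d .$$

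Fix signs for which the supremum is at most this bound. This choice does not depend on $S$.

If $X\le X_0$, then (9) gives $d(d-1)/2\le4c_1d^{3/2}+Cc_1d^2$, which is false for small $c_1$. So every good block contributes more than $c_1d^{3/2}$ to $|S|-\|\pi\|_1$. All other points contribute nonnegatively. The total is $\Omega(p\sqrt d)$, which has order $p^{2/3}(k/\sigma)^{1/3}$ in the stated range. ∎

## Appendix A. Technical lemmas

**Fact A.1** (van den Dries, 1998). Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and their boundaries are null. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function is $C^1$ outside a closed semialgebraic set of lower dimension. In a semialgebraic family of functions of one variable, each function is piecewise monotone and $C^1$, with a uniformly bounded number of pieces.

**Fact A.2.** For probability measures $Q,Q'$ and bounded $F$,

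$$\log\int e^F\,\mathrm dQ\ge\int F\,\mathrm dQ'-\mathrm{KL}(Q'\|Q),$$

by Jensen's inequality. Convolutions of log-concave densities are log-concave, and so are their survival functions (Prékopa, 1973). The $\chi^2_m$ density is log-concave for $m\ge2$.

**Fact A.3** (Lau and Zhou, 2022a, Theorem 1.8). Suppose $\pi\in[0,1]^n$, $\sum_i\pi_iv_iv_i^\top=I_d$ and $\epsilon\in(0,1/4)$. With probability $1-e^{-\Omega(d)}$, a randomized polynomial time algorithm returns a set $S$ with

$$\sum_{i\in S}v_iv_i^\top\succeq I_d,\qquad|S|\le(1+6\epsilon)\|\pi\|_1+15d/\epsilon .$$

To apply this to a design in $\mathbb R^p$, restrict to its support and whiten on the range of $M(\pi)$. If that range has small dimension, add a constant number of dummy coordinate vectors of weight one. Optimizing $\epsilon$ gives $M_S\succeq M(\pi)$ and $|S|\le\|\pi\|_1+O(p+\sqrt{p\|\pi\|_1})$.

**Fact A.4.** Let $G$ be a symmetric $d\times d$ matrix with zero diagonal. Suppose its entries above the diagonal are independent and centered, with fourth moments at most $s^4$. Then $\mathbb E\|G\|\le Cs\sqrt d$ (Latała, 2005).

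If the $\zeta_e$ are independent uniform signs, the $\chi_e$ are $L$-Lipschitz with $\chi_e(0)=0$, and $\mathcal T$ is bounded, then (Ledoux and Talagrand, 1991)

$$\mathbb E\sup_{t\in\mathcal T}\sum_e\zeta_e\chi_e(t_e)\le L\,\mathbb E\sup_{t\in\mathcal T}\sum_e\zeta_et_e .$$
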